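# Existence and Uniqueness of the Smoothed Likelihood Estimator in Conditional Independence Multivariate Finite Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum smoothed likelihood problem for a mixture of product densities is known to have at least one solution when the support is compact and the kernel is smooth and bounded away from zero. We show that a solution exists for every kernel and every distribution. For Gaussian kernels and samples from a compactly supported density for which no component is redundant, we prove that there is exactly one solution up to relabeling, except with exponentially small probability. Neither identifiability nor correct specification is assumed. We also prove convergence of the whole sequence generated by the nonlinearly smoothed majorization-minimization (NSMM) algorithm.

*AMS Subject Classification:* 62G05; 62H30

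## 1. Introduction

Maximum smoothed likelihood is a standard method for fitting multivariate mixtures without parametric assumptions. Levine, Hunter and Chauveau (2011) introduced it, together with a monotone version of the EM-like algorithm of Benaglia, Chauveau and Hunter (2009). Zhu and Hunter (2016, Theorem 4.6) proved that the optimization problem has at least one solution. Their theorem requires data in a cube and a kernel that is doubly stochastic, bounded above and below, and differentiable with bounded derivatives. This paper removes these assumptions and takes up two questions that the theorem leaves open: whether the solution is unique, and whether the algorithm converges.

The model describes independent vectors $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^r$ by a density

$$g(\mathbf x)=\sum_{j=1}^m\lambda_j\prod_{k=1}^r f_{j,k}(x_k),\tag{1}$$

where $m\ge2$ is given, and the proportions $\lambda_j$ and the densities $f_{j,k}$ are unknown. The parameters are generally not identifiable when $r=2$ (Hall and Zhou 2003). For $r\ge3$ they are identifiable under linear independence conditions (Allman, Matias and Rhodes 2009).

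The uniqueness and convergence results known to us hold the proportions fixed. Yu, Li and Qin (2014) treat univariate mixtures with known proportions, where the smoothed likelihood is concave. Du Roy de Chaumaray, Levine and Marbac (2025) study consistency and rates in model (1) under linear independence in three coordinates. Their Lemma 3 states uniqueness for the profiled problem, in which the proportions are frozen. The joint problem considered here is not convex.

Our main result, Theorem 4.6, replaces "at least one solution" by "exactly one solution up to relabeling" for Gaussian kernels and large samples. It applies when $r=2$ and when (1) is misspecified, and it does not require the population problem to have a unique or nondegenerate solution. The reason is that nonlinear smoothing turns each component into the exponential of an entire function, and such exponentials are linearly independent by a theorem of Borel (1897). In addition, Theorem 4.1 gives existence without assumptions. Theorem 3.3 gives convergence of the algorithm in both the sample and population settings, even when some proportions tend to zero.

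The idea of proving almost sure uniqueness by differentiating with respect to the data is due to Cox (2020), who applied it to finite normal mixtures. For the Gaussian location mixture with unrestricted mixing distribution, see Wang (2026) on uniqueness and Gupta and Mukherjee (2026) on nondegeneracy. In those models each component has a fixed number of parameters, whereas here each fitted component has as many parameters as there are observations. Our convergence proof uses the gradient inequality method, as in Attouch and Bolte (2009), and adapts the finite-dimensional reduction of Simon (1983).

## 2. Recasting the Estimation Problem

### 2.1 Setup and Notation

Let $\mu$ be a Borel probability measure on $\mathbb R^r$, called the target. In the continuous case $d\mu=g\,d\mathbf x$. In the discrete case $\mu$ is the empirical measure $\mu_n$ of $\mathbf x_1,\dots,\mathbf x_n$. A *kernel* is a measurable function $s_h(u,x)\ge0$ with $\int s_h(u,x)\,du=1$ for every $x$. We write $KL(g_1,g_2)=\int[g_1\log(g_1/g_2)+g_2-g_1]$.

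The following conditions are assumed only where stated.

**(A)** There are $\kappa<\infty$ and a Borel set $\Omega_0\subset\mathbb R$ with $\mu(\Omega_0^r)=1$ such that $KL(s_h(\cdot,x),s_h(\cdot,x'))\le\kappa$ for all $x,x'\in\Omega_0$.

**(B)** The target is $\mu_n$, and $s_h(u,x)=h^{-1}K((u-x)/h)$, where $K$ is compactly supported and piecewise polynomial with finitely many pieces.

**(C)** The target is concentrated on $\Omega=[a,b]^r$. With $\phi_h$ the $N(0,h^2)$ density, the kernel is either $\phi_h(u-x)$ or its reflected version

$$\mathbf 1_{[a,b]}(u)\sum_{t\in\mathbb Z}\big[\phi_h(u-x+2t(b-a))+\phi_h(2a-u-x+2t(b-a))\big].$$

The reflected kernel meets the requirements of Zhu and Hunter (2016). Their bounds $M_1\le s_h\le M_2$ imply (A) with $\kappa=\log(M_2/M_1)$. Condition (C) implies (A) with $\kappa=(b-a)^2/(2h^2)$, since folding a random variable into $[a,b]$ cannot increase a divergence. Condition (B) includes the uniform, Epanechnikov and biweight kernels.

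Let $\bar f_k(u)=\int s_h(u,x_k)\,d\mu(\mathbf x)$ and $d\nu_k=\bar f_k\,du$, and define

$$(T_kv)(u)=\frac{1}{\bar f_k(u)}\int s_h(u,x_k)v(\mathbf x)\,d\mu(\mathbf x),\qquad (T_k^*\beta)(\mathbf x)=\int s_h(u,x_k)\beta(u)\,du .$$

If $\mathbf X\sim\mu$ and $U_k$ has conditional density $s_h(\cdot,X_k)$, these operators are the conditional expectations given $U_k$ and given $\mathbf X$. They are therefore mutually adjoint, preserve order and constants, and contract the $L^1$, $L^2$ and $L^\infty$ norms.

Under (A), every probability density $\rho$ with respect to $\mu$ satisfies

$$|T_k^*\log T_k\rho|\le\kappa\quad\mu\text{-a.e.}\tag{2}$$

Indeed, $T_k^*\log T_k\rho$ equals $KL(s_h(\cdot,x_k),\bar f_k)-KL(s_h(\cdot,x_k),\bar f_kT_k\rho)$, and both terms lie in $[0,\kappa]$ by convexity.

### 2.2 Main Optimization Problem

The parameter is $\mathbf e=(e_1,\dots,e_m)$, where $e_j=\lambda_j\prod_kf_{j,k}$ and $\lambda_j\ge0$. Up to a constant, the objective function of Zhu and Hunter (2016) is

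$$l(\mathbf e)=-\int\log\sum_j\lambda_j\exp\Big(\sum_kT_k^*\log f_{j,k}\Big)d\mu+\sum_j\lambda_j .$$

As they observe, optimizing over a common scale factor forces $\sum_j\lambda_j=1$, so we impose this constraint. To avoid integrability conditions, we minimize

$$L(\mathbf e)=-\int\log\sum_jN_j\,d\mu,\qquad N_j=\lambda_j\exp\Big(\sum_kT_k^*\log\frac{f_{j,k}}{\bar f_k}\Big).\tag{3}$$

By Jensen's inequality, each function $\exp(T_k^*\log(f_{j,k}/\bar f_k))$ has $\mu$-integral at most one. Hence $L$ is always defined in $(-\infty,\infty]$. When every $\bar f_k\log\bar f_k$ is integrable, $L-l$ is a finite constant. This is so under (B), under (C), and under the assumptions of Zhu and Hunter.

A *solution* is a minimizer of $L$. We denote the infimum of $L$ by $L_m^*(\mu)$.

## 3. The NSMM Algorithm

### 3.1 Alternating Minimization

A *weight function* is a measurable map $\mathbf w=(w_1,\dots,w_m)$ from $\mathbb R^r$ to the probability simplex. If $L(\mathbf e)<\infty$, let $\mathcal W(\mathbf e)$ be the weight function $w_j=N_j/\sum_lN_l$. In the other direction, let $\mathcal M(\mathbf w)$ be the parameter with

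$$\lambda_j=\int w_j\,d\mu,\qquad f_{j,k}=\bar f_k\,T_kw_j/\lambda_j,$$

and with $e_j=0$ if $\lambda_j=0$. Starting from any $\mathbf e^{(0)}$ with $L(\mathbf e^{(0)})<\infty$, the NSMM algorithm is

$$\mathbf w^{(p)}=\mathcal W(\mathbf e^{(p)}),\qquad \mathbf e^{(p+1)}=\mathcal M(\mathbf w^{(p)}).$$

Put $D(\mathbf w,\mathbf w')=\sum_j\int w_j\log(w_j/w_j')\,d\mu$. With $\lambda_j=\int w_j\,d\mu$, define the bounded functional

$$J(\mathbf w)=\sum_j\Big[\int w_j\log w_j\,d\mu+(r-1)\lambda_j\log\lambda_j-\sum_k\int T_kw_j\log T_kw_j\,d\nu_k\Big].$$

Suppose that, given $\mathbf X$, a label $Z$ is drawn from $\mathbf w(\mathbf X)$ independently of the $U_k$. Then, in terms of mutual information,

$$J(\mathbf w)=I(\mathbf X;Z)-\sum_kI(U_k;Z).\tag{4}$$

Functionals of this type appear in Tishby, Pereira and Bialek (2000) and in Ver Steeg and Galstyan (2014). The next lemma is the free energy identity of Neal and Hinton (1998) in our setting.

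**Lemma 3.1.** *For every $\mathbf w$, we have $L(\mathcal M(\mathbf w))\le J(\mathbf w)$. If $L(\mathbf e)<\infty$, then*

$$L(\mathbf e)+D(\mathbf w,\mathcal W(\mathbf e))=J(\mathbf w)+\sum_jKL(\mathcal M(\mathbf w)_j,e_j).$$

*Proof.* See Appendix A.1. ∎

Write $J_p=J(\mathbf w^{(p)})$ and $D_p=D(\mathbf w^{(p-1)},\mathbf w^{(p)})$. Two applications of the lemma give

$$J_{p-1}=L(\mathbf e^{(p)})+D_p,\qquad L(\mathbf e^{(p)})=J_p+\sum_jKL(e_j^{(p+1)},e_j^{(p)}),\tag{5}$$

which contain the descent formula of Zhu and Hunter (2016, Proposition 3.2). In particular, $J_p$ decreases to a finite limit $J_\infty$. We put $\Delta_p=J_p-J_\infty$.

In the discrete case, write $w_{ij}=w_j(\mathbf x_i)$. For $w_{ij}>0$, differentiation gives

$$\partial J/\partial w_{ij}=n^{-1}\big[\log w_{ij}-\log N_j(\mathbf x_i)\big],\tag{6}$$

where $N_j$ is computed from $\mathcal M(\mathbf w)$. Thus an interior point $\mathbf w$ of the product of $n$ simplices is critical for $J$ exactly when $\mathcal W(\mathcal M(\mathbf w))=\mathbf w$.

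### 3.2 Convergence of the Iterates

Equation (5) shows that the squared step lengths are summable. The following lemma lets us sum the step lengths themselves.

**Lemma 3.2.** *Assume (A) or (B), and suppose $\Delta_p>0$ for all $p$. There is a positive, increasing, concave $C^1$ function $\varphi$ on an interval $(0,t_0)$ such that*

$$\varphi'(\Delta_{p-1})\sqrt{D_p}\ge1\quad\text{for all large }p.$$

*Under (A), one may take $\varphi(t)=Ct^{1-\zeta}$ with $1/2<\zeta<1$.*

*Proof.* See Appendices A.2 and A.3. ∎

**Theorem 3.3.** *Under (A) or (B), every NSMM sequence satisfies*

$$\sum_{p\ge0}\sum_j\|e_j^{(p+1)}-e_j^{(p)}\|_1<\infty$$

*and converges in $L^1$ to a fixed point. Under (A), its distance from the limit is $O(p^{-\eta})$ for some $\eta>0$.*

*Proof.* See Appendix A.4. ∎

## 4. Existence and Uniqueness of a Solution

We obtain existence by taking limits of weight functions, for which compactness is automatic.

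**Theorem 4.1.** *For every target and every kernel, problem (3) has a solution with positive proportions. Moreover, $L_m^*(\mu)=\min J$, and every solution is a fixed point of the NSMM algorithm.*

*Proof.* The weight functions form a closed, bounded, convex subset of $L^2(\mu)^m$. Take a minimizing sequence $\mathbf w^t$ for $J$ that converges weakly to some $\mathbf w$. The sequence is uniformly bounded, so it converges against every function in $L^1(\mu)$. Hence the proportions converge, and $T_kw_j^t(u)\to T_kw_j(u)$ whenever $0<\bar f_k(u)<\infty$.

The last two terms of $J$ now converge by dominated convergence. The first term is convex and norm continuous, and therefore weakly lower semicontinuous. So $\mathbf w$ minimizes $J$. For any $\mathbf e$ with $L(\mathbf e)<\infty$, Lemma 3.1 gives

$$L(\mathcal M(\mathbf w))\le J(\mathbf w)\le J(\mathcal W(\mathbf e))=L(\mathbf e)-\sum_jKL(\mathcal M(\mathcal W(\mathbf e))_j,e_j).$$

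Thus $\mathcal M(\mathbf w)$ is a solution, the two minima agree, and every solution is a fixed point. Zero components can be removed by splitting a nonzero one, which leaves $L$ unchanged. ∎

If $s_h\ge M_1$ on $[a,b]^2$, then a fixed point has $f_{j,k}\ge M_1$ on $[a,b]$. The lower bound that Zhu and Hunter impose as a constraint therefore holds automatically, and Theorem 4.1 contains their existence theorem.

Turning to uniqueness, define

$$\gamma_m(\mu)=L^*_{m-1}(\mu)-L_m^*(\mu)\ge0 .$$

If $\gamma_m(\mu)=0$, splitting a component produces a continuum of solutions for $\mu$. We therefore require $\gamma_m(\mu)>0$, which says that no component is redundant. For small bandwidths this holds whenever $m$ does not exceed the true number of components.

**Proposition 4.2.** *Assume (C). If $\mu$ is not a mixture of $m-1$ product measures, then $\gamma_m(\mu)>0$ for all sufficiently small $h$.*

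*Proof.* See Appendix A.5. ∎

Three lemmas lead to the main theorem. Let $\mathcal E_M$ be the set of entire functions on $\mathbb C^r$ that are real on $\mathbb R^r$ and satisfy

$$|\alpha(\mathbf z)|\le M\exp\big(|\operatorname{Im}\mathbf z|^2/(2h^2)\big),$$

and let $\mathcal E=\bigcup_M\mathcal E_M$. By Montel's theorem, $\mathcal E_M$ is compact under locally uniform convergence.

Under (C), for bounded real $\beta$, the function $T_k^*\beta$ is a Gaussian convolution of $\beta$ or of its reflected periodic extension. Hence $T_k^*\beta\in\mathcal E_{\|\beta\|_\infty}$. If $\mathbf w$ is bounded away from zero, the parameter $\mathcal M(\mathbf w)$ therefore has $N_j=e^{\alpha_j[\mathbf w]}$, where

$$\alpha_j[\mathbf w]=(1-r)\log\lambda_j+\sum_kT_k^*\log T_kw_j\in\mathcal E .\tag{7}$$

**Lemma 4.3.** *Let $\alpha_1,\dots,\alpha_d,v_1,\dots,v_d\in\mathcal E$, and suppose that $\alpha_j-\alpha_l$ is nonconstant for all $j\ne l$. If $\sum_jv_je^{\alpha_j}=0$ on $\Omega$, then every $v_j$ is zero.*

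*Proof.* We use Borel's theorem in the following form (Yang and Yi 2003, Theorems 1.51 and 1.52). If $v_j$ and $\alpha_j$ are entire functions of one variable, each $v_j$ has finite order, and no $\alpha_j-\alpha_l$ with $j\neq l$ is a polynomial, then $\sum_jv_je^{\alpha_j}\equiv0$ forces every $v_j\equiv0$.

Our identity extends analytically to $\mathbb C^r$. Suppose, say, that $v_1\not\equiv0$. Choose a real point at which $v_1$ and all the gradients $\nabla(\alpha_j-\alpha_l)$ are nonzero, and a real direction orthogonal to none of these gradients. On the corresponding complex line, each $v_j$ has order at most two. Each $\alpha_j-\alpha_l$ is nonconstant there and bounded on the real axis, so it is not a polynomial. This contradicts Borel's theorem. ∎

A sample gives information at only finitely many points, so we need a finite version of Lemma 4.3. For $\alpha,v\in\mathcal E^m$, define

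$$\psi^\alpha=\log\sum_je^{\alpha_j},\qquad \pi_j^\alpha=e^{\alpha_j-\psi^\alpha},\qquad [v]=\max_{j,l}\sup_\Omega|v_j-v_l|,$$

the first two as functions on $\mathbb R^r$. Writing $\operatorname{osc}_\Omega=\sup_\Omega-\inf_\Omega$, let

$$\mathcal V=\{v\in\mathcal E^m: v_j\in\mathcal E_{2r[v]}\text{ for all }j\},$$

$$\mathcal A_{M,\delta}=\{\alpha\in\mathcal E_M^m:\operatorname{osc}_\Omega(\alpha_j-\alpha_l)\ge\delta\text{ for all }j\ne l\}.$$

The set $\mathcal V$ is a cone. Its nonzero elements have $[v]>0$, and its section $[v]=1$ is compact. The next lemma shows that differences of fixed points lie in this cone, however close the fixed points are.

**Lemma 4.4.** *Assume (C). Associate with each fixed point $\mathbf e$ having positive proportions the tuple $\alpha=\alpha[\mathcal W(\mathbf e)]$.*

*(a) The tuples of two such fixed points for the same target satisfy $\alpha'-\alpha\in\mathcal V$.*

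*(b) If $\gamma>0$, every fixed point with $L(\mathbf e)\le L_{m-1}^*(\mu)-\gamma$ satisfies $w_j\ge\gamma e^{-4r\kappa}$ and $\alpha\in\mathcal A_{M,\delta}$, where $M$ and $\delta>0$ depend only on $\gamma$, $r$ and $\kappa$.*

*Proof.* See Appendix A.6. ∎

**Lemma 4.5.** *Fix $M,\delta>0$ and a compact set $S\subset\Omega$ of positive Lebesgue measure. There is $\varepsilon>0$ such that the following hold for every $Y\subset\Omega$ that comes within $\varepsilon$ of each point of $S$, and for all $\alpha,\alpha'\in\mathcal A_{M,\delta}$.*

*(a) If $v\in\mathcal V$ and $\nabla\sum_j\pi_j^\alpha v_j=0$ on $Y$, then $v=0$.*

*(b) If $\nabla\psi^\alpha=\nabla\psi^{\alpha'}$ on $Y$, and every relabeling of $\alpha'$ differs from $\alpha$ by an element of $\mathcal V$, then $\alpha'$ is a relabeling of $\alpha$.*

*Proof.* See Appendix A.7. ∎

**Theorem 4.6.** *Assume (C). Suppose that $\mu$ has a Lebesgue density and that $0<\gamma<\gamma_m(\mu)$. There are constants $C,c>0$ such that, with probability at least $1-Ce^{-cn}$, the discrete problem for $n$ independent observations from $\mu$ has the following properties.*

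*(a) It has exactly one solution up to relabeling.*

*(b) It has finitely many fixed points with $L\le L_{m-1}^*(\mu_n)-\gamma$, and these include the solutions. Each corresponds to a nondegenerate critical point of $J$. Two of them have the same objective value only if they are relabelings of each other.*

*(c) Every NSMM sequence whose objective value falls to $L_{m-1}^*(\mu_n)-\gamma$ or below converges geometrically in $L^1$.*

*Proof.* See Appendix A.8. ∎

Proposition 4.2 and the Borel–Cantelli lemma now give the following.

**Corollary 4.7.** *Let $g$ be any density on $\Omega$ that is not a mixture of fewer than $m$ product densities, and use either kernel in (C). For each sufficiently small fixed $h$, almost surely the estimator is unique up to relabeling for all large $n$.*

In the continuous case, uniqueness holds for a generic target.

**Proposition 4.8.** *Fix either kernel in (C), and give the positive continuous densities on $\Omega$ the supremum norm. For a dense $G_\delta$ set of these densities, the solution is unique up to relabeling, deleting zero components and merging proportional components.*

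*Proof.* See Appendix A.9. ∎

We end this section by showing that Theorem 4.6 cannot be extended to all kernels, or even to all infinitely differentiable ones.

**Proposition 4.9.** *Let $m=2$ and $r\ge2$. Let $s_h(u,x)=h^{-1}K((u-x)/h)$, where $K$ is any density on $[-1,1]$ and $h<1/2$. Let $\mu$ be the equal mixture of the uniform distributions on $[2t,2t+1]^r$, $1\le t\le4$. Then $\gamma_2(\mu)>0$. Nevertheless, almost surely there are infinitely many $n$ for which the discrete problem has two solutions that are not relabelings of each other.*

*Proof.* By (4) and the data processing inequality, $J\ge(1-r)I(\mathbf X;Z)\ge(1-r)\log2$. Each $U_k$ determines the cube containing $\mathbf X$, so every division of the cubes into two groups of equal mass attains this bound. Since $L_1^*=0$, we obtain $\gamma_2(\mu)=(r-1)\log 2$.

Let $n_t$ count the observations in cube $t$. If $n_1=n_2>0$ and $n_3=n_4>0$, the divisions $\{1,3\},\{2,4\}$ and $\{1,4\},\{2,3\}$ give different solutions. The pair $(n_1-n_2,n_3-n_4)$ is a simple random walk on $\mathbb Z^2$, so it returns to the origin infinitely often. ∎

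## 5. Discussion

Maximum smoothed likelihood needs no regularity conditions for a solution to exist. With Gaussian smoothing and no redundant component, it also selects a single estimate from a large sample, even when the model is not identifiable. In that situation the selection comes from the smoothing, so uniqueness does not mean that the generating components have been recovered.

Theorem 4.6 concerns a fixed bandwidth and compact support, and its constants are not explicit. We have not proved uniqueness for every sample size, or when $\gamma_m(\mu)=0$. Also, the limit in Theorem 3.3 need not be a solution, since the parameter with $f_{j,k}=\bar f_k$ for all $j$ is always a fixed point. Several starting values should therefore still be used in practice. Theorem 4.6(b) shows that, below the stated level, limits with equal objective values represent the same estimate.

## Appendix A. Mathematical Proofs

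Constants $C$ and $c$ may change from line to line.

### A.1 Proof of Lemma 3.1

Let $\Phi(\mathbf w,\mathbf e)=\sum_j\int w_j\log(w_j/N_j)\,d\mu$. The log-sum inequality gives $\Phi\ge L(\mathbf e)$. If $L(\mathbf e)<\infty$, factoring out $\sum_lN_l$ gives $\Phi=L(\mathbf e)+D(\mathbf w,\mathcal W(\mathbf e))$.

Put $\hat\lambda_j=\int w_j\,d\mu$. The positive part of $\log(f_{j,k}/\bar f_k)$ is $\nu_k$-integrable, so Fubini's theorem gives

$$\Phi=\sum_j\Big[\int w_j\log w_j\,d\mu-\hat\lambda_j\log\lambda_j-\sum_k\int T_kw_j\log\frac{f_{j,k}}{\bar f_k}\,d\nu_k\Big].$$

With $\hat f_{j,k}=\bar f_kT_kw_j/\hat\lambda_j$, it follows that

$$\Phi-J(\mathbf w)=\sum_j\hat\lambda_j\Big[\log\frac{\hat\lambda_j}{\lambda_j}+\sum_kKL(\hat f_{j,k},f_{j,k})\Big]=\sum_jKL(\mathcal M(\mathbf w)_j,e_j).$$

This proves the identity. Taking $\mathbf e=\mathcal M(\mathbf w)$ gives $L(\mathbf e)\le\Phi=J(\mathbf w)$. ∎

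### A.2 Proof of Lemma 3.2 under (A)

Components that are zero in $\mathbf e^{(1)}$ remain zero, so we discard them. By (2), the other proportions are positive at every step, although they may tend to zero.

*Step 1: Coordinates.* Let $\mathcal X$ be the mean-zero subspace of $L^\infty(\mu)$. For $\xi\in\mathcal X^m$ and $\lambda\in[0,\infty)^m$ with $1/2<\sum_j\lambda_j<2$, define

$$\rho(\xi_j)=\frac{e^{\xi_j}}{\int e^{\xi_j}d\mu},\qquad A_j=\sum_kT_k^*\log T_k\rho(\xi_j),\qquad q=\sum_j\lambda_je^{A_j},$$

$$\mathcal L(\lambda,\xi)=-\int\log q\,d\mu+\sum_j\lambda_j-1,\qquad R_j=\int\frac{e^{A_j}}q\,d\mu .$$

Let $\Gamma_j(\lambda,\xi)$ be $A_j-\log q$ minus its mean. All these maps are real-analytic in the $L^\infty$ norm. By (2), $\|\Gamma_j\|_\infty\le B:=4r\kappa+1$. Norms of tuples are maxima over $j$, except for the weighted seminorm in

$$\|v\|_\lambda^2=\sum_j\lambda_j\|v_j\|_2^2,\qquad \mathcal R(\lambda,\xi)^2=\|\Gamma-\xi\|_\lambda^2+\sum_j\lambda_j(R_j-1)^2 .$$

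For $p\ge2$, (2) lets us write $w_j^{(p-1)}=\lambda_j\rho(\xi_j)$ with $\|\xi\|_\infty\le B$. In these coordinates,

$$L(\mathbf e^{(p)})=\mathcal L(\lambda,\xi),\qquad w_j^{(p)}=\lambda_jR_j\rho(\Gamma_j).$$

Divergence dominates squared Hellinger distance, and the functions $\rho(\xi_j)$ and $R_j\rho(\Gamma_j)$ are uniformly bounded above and below. Hence

$$\mathcal R(\lambda,\xi)^2\le CD_p .\tag{8}$$

*Step 2: Compactness.* Put $t(u,\mathbf x)=s_h(u,x_k)/\bar f_k(u)$. Condition (A) gives $\int t\log t\,d\nu_k\le\kappa$, so for $\Lambda>1$,

$$\int_{t>\Lambda}t\,d\nu_k\le\epsilon_\Lambda:=(\kappa+1)/\log\Lambda .$$

Consequently,

$$\|T_k^*\beta\|_\infty\le\Lambda\|\beta\|_2+\epsilon_\Lambda\|\beta\|_\infty .\tag{9}$$

The operator with kernel $t\mathbf 1_{t\le\Lambda}$ is Hilbert–Schmidt. Since $\int t\,d\mu=1$, Schur's test bounds the $L^2$ norm of the remainder by $\epsilon_\Lambda^{1/2}$. Thus $T_k^*:L^2(\nu_k)\to L^2(\mu)$ is compact.

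*Step 3: Derivatives.* Work on the ball $\|\xi\|_\infty\le4B$, and let a dot denote the derivative in $\xi$ in the direction $v$. With $\rho_j=\rho(\xi_j)$,

$$\dot A_j=\sum_kT_k^*\beta_{j,k},\qquad \beta_{j,k}=\frac{T_k(\rho_jv_j)}{T_k\rho_j}-\int\rho_jv_j\,d\mu .$$

Here $\|\beta_{j,k}\|_2\le C\|v_j\|_2$ and $\|\beta_{j,k}\|_\infty\le2\|v_j\|_\infty$. Up to an additive constant,

$$\dot\Gamma_j=\dot A_j-\sum_l\lambda_l\frac{e^{A_l}}q\dot A_l .\tag{10}$$

Hence $\|\dot\Gamma_j\|_2+|\dot R_j|\le C(\|v_j\|_2+\sum_l\lambda_l\|v_l\|_2)$. By Cauchy–Schwarz, $\mathcal R(\lambda,\cdot)$ is Lipschitz for $\|\cdot\|_\lambda$, uniformly in $\lambda$.

Adjointness gives $\int\rho_j\dot A_j\,d\mu=0$. Therefore

$$|\dot{\mathcal L}|=\Big|\sum_j\lambda_jR_j\int\big(\rho(\Gamma_j)-\rho_j\big)\dot A_j\,d\mu\Big|\le C\mathcal R\|v\|_\lambda,\qquad \frac{\partial\mathcal L}{\partial\lambda_j}=1-R_j .\tag{11}$$

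*Step 4: Reduction to finite dimension.* By Step 2, the functions $A_l$, and the functions $\dot A_l$ with $\|v_l\|_2\le1$, range over relatively compact subsets of $L^2(\mu)$. The functions $e^{A_l}/q$ are uniformly bounded and also range over a relatively compact set. By dominated convergence along subsequences, so do the products $(e^{A_l}/q)\dot A_l$.

Choose a finite measurable partition whose conditional expectation $\Pi$ approximates all these functions within $1/6$ in $L^2$, and put $Q=\mathrm{Id}-\Pi$. By (10),

$$\|Q\dot\Gamma_j\|_2\le\tfrac16\Big(\|v_j\|_2+\sum_l\lambda_l\|v_l\|_2\Big).$$

Thus $Q\Gamma(\lambda,\cdot)$ has Lipschitz constant at most $1/2$ for both $\|\cdot\|_2$ and $\|\cdot\|_\lambda$.

Let $\theta\in(\Pi\mathcal X)^m$ satisfy $\|\theta\|_\infty<2B$. The map $\xi\mapsto\theta+Q\Gamma(\lambda,\xi)$ sends the ball $\|\xi\|_\infty\le4B$ into its interior, and this ball is complete in $L^2$. The map therefore has a unique fixed point $\tilde\xi(\lambda,\theta)$ in the ball.

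Taking $\Lambda$ large in (9) gives $\|Q\dot\Gamma\|_\infty\le\frac14\|v\|_\infty+C_0\|v\|_2$. So $v\mapsto Q\dot\Gamma$ has operator norm at most $3/4$ for the norm $\|v\|_\infty+4C_0\|v\|_2$, which is equivalent to $\|v\|_\infty$. Write $\lambda_j=\sigma_j^2$. By the analytic implicit function theorem, $\tilde\xi$ is analytic in $(\sigma,\theta)$. Hence

$$\ell(\sigma,\theta)=\mathcal L\big(\lambda,\tilde\xi(\lambda,\theta)\big)$$

is real-analytic near the finite-dimensional compact set $\mathcal K=\{|\sigma|=1,\ \|\theta\|_\infty\le B\}$.

*Step 5: The gradient inequality.* For the iterate $(\lambda,\xi)$ of Step 1, take $\theta=\Pi\xi$. Then

$$\xi-\tilde\xi=Q\big(\xi-\Gamma(\lambda,\xi)\big)+Q\big(\Gamma(\lambda,\xi)-\Gamma(\lambda,\tilde\xi)\big),$$

so $\|\xi-\tilde\xi\|_\lambda\le2\mathcal R(\lambda,\xi)$. By (8) and the Lipschitz property, $\mathcal R\le C\sqrt{D_p}$ on the segment from $\xi$ to $\tilde\xi$. The derivative of $\tilde\xi$ is bounded on $\mathcal K$. Hence (11) and the chain rule give

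$$|L(\mathbf e^{(p)})-\ell(\sigma,\theta)|\le CD_p,\qquad|\nabla\ell(\sigma,\theta)|\le C\sqrt{D_p}.$$

The inequality of Łojasiewicz (1963) says that, near any point $y_0$, a real-analytic function satisfies $|\ell-\ell(y_0)|^\zeta\le C|\nabla\ell|$ for some $\zeta\in(1/2,1)$. Cover $\mathcal K\cap\{\ell=J_\infty\}$ by finitely many such neighborhoods. This gives $|\ell-J_\infty|^\zeta\le C|\nabla\ell|$ on $\mathcal K$ whenever $|\ell-J_\infty|$ is small.

By (5), $D_p\to0$ and $L(\mathbf e^{(p)})\to J_\infty$. So for large $p$,

$$\Delta_{p-1}=D_p+L(\mathbf e^{(p)})-J_\infty\le CD_p^{1/(2\zeta)} .$$

This is the required inequality. ∎

### A.3 Proof of Lemma 3.2 under (B)

Let $\mathbf w^+=\mathcal W(\mathcal M(\mathbf w))$. The bounds

$$\frac{w_{ij}\,s_h(u,x_{ik})}{n\bar f_k(u)}\le T_kw_j(u)\le n\lambda_j$$

and the nonnegativity of $KL(s_h(\cdot,x_{ik}),\bar f_k)$ give $(w_{ij}/n)^r\le N_j(\mathbf x_i)\le n^r\lambda_j$. Hence

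$$w_{ij}^+\ge n^{-2r}w_{ij}^r.\tag{12}$$

The set $E$ of pairs $(i,j)$ with $w_{ij}^{(p)}>0$ therefore increases with $p$ and is eventually constant. For $z\in(0,2)^E$, define $\hat J(z)=J(\mathbf w)$, where $w_{ij}=z_{ij}^4/\sum_lz_{il}^4$ and entries outside $E$ are zero.

Take $p$ large, and let $\mathbf w=\mathbf w^{(p-1)}$, $z_{ij}=w_{ij}^{1/4}$ and $t_{ij}=\log(w_{ij}/w_{ij}^+)$. By (6) and the definition of $D_p$,

$$\frac{\partial\hat J}{\partial z_{ij}}=\frac4nw_{ij}^{3/4}\Big(t_{ij}-\sum_lw_{il}t_{il}\Big),\qquad nD_p=\sum_{(i,j)\in E}w_{ij}\big(e^{-t_{ij}}-1+t_{ij}\big).$$

By (12), $w_{ij}^{1/2}t_{ij}\le C$. Treating $t_{ij}\le1$ and $t_{ij}>1$ separately, we obtain

$$w_{ij}^{3/2}t_{ij}^2\le Cw_{ij}(e^{-t_{ij}}-1+t_{ij}).$$

Also $0\le\sum_lw_{il}t_{il}\le nD_p$, and $D_p$ is bounded. Hence $|\nabla\hat J(z)|\le C\sqrt{D_p}$.

Each integrand in $\hat J$ is a semialgebraic function of $(u,z)$ times the logarithm of another. Sums of products of globally subanalytic functions and logarithms of such functions are closed under parametric integration (Cluckers and Miller 2011). Thus $\hat J$ is definable in $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal (van den Dries and Miller 1994).

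Kurdyka (1998, Theorem 1) proves the following for a positive differentiable definable function $F$ on a bounded open set: there is a positive, increasing, definable $C^1$ function $\varphi$ with $\varphi'(F)|\nabla F|\ge1$ wherever $F$ is small. Near zero $\varphi'$ is monotone, so $\varphi$ is either concave there or may be replaced by a linear function. Apply this result to $F=\hat J-J_\infty$ on the set $\{\hat J>J_\infty\}$, and rescale $\varphi$. ∎

### A.4 Proof of Theorem 3.3

By (5) and Pinsker's inequality, both $\sum_j\|e_j^{(p+1)}-e_j^{(p)}\|_1$ and $\sum_j\|w_j^{(p)}-w_j^{(p-1)}\|_{L^1(\mu)}$ are at most $\sqrt{2(\Delta_{p-1}-\Delta_p)}$. If some $\Delta_p$ is zero, the sequence is eventually constant. Otherwise, concavity, Lemma 3.2 and the bound $D_p\le\Delta_{p-1}-\Delta_p$ give, for large $p$,

$$\varphi(\Delta_{p-1})-\varphi(\Delta_p)\ge\frac{\Delta_{p-1}-\Delta_p}{\sqrt{D_p}}\ge\sqrt{\Delta_{p-1}-\Delta_p}.$$

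Summing over $p$ proves that the step lengths are summable. Hence $\mathbf w^{(p)}\to\mathbf w^*$ and $\mathbf e^{(p)}\to\mathbf e^*=\mathcal M(\mathbf w^*)$, and the distance from $\mathbf e^{(p)}$ to $\mathbf e^*$ is at most $\sqrt2\,\varphi(\Delta_{p-1})$.

Under (A), we have $\Delta_{p-1}^{2\zeta}\le C(\Delta_{p-1}-\Delta_p)$. This implies $\Delta_p^{1-2\zeta}-\Delta_{p-1}^{1-2\zeta}\ge c$, and the rate follows with $\eta=(1-\zeta)/(2\zeta-1)$.

To see that $\mathbf e^*$ is a fixed point, we check that $N_j^{(p)}\to N_j^*$ in $\mu$-measure. If $\lambda_j^*=0$, this follows from $N_j^{(p)}\le C\lambda_j^{(p)}$. Suppose $\lambda_j^*>0$.

- Under (A), the $w_j^{(p)}$ are eventually uniformly bounded below, so $T_k^*\log T_kw_j^{(p)}\to T_k^*\log T_kw_j^*$ in $L^1(\mu)$.
- Under (B), for each $\epsilon>0$ we eventually have $(1-\epsilon)w_j^*\le w_j^{(p)}\le w_j^*+\epsilon$. Letting $\epsilon\downarrow0$ and using monotone convergence gives the claim.

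Since $L(\mathbf e^*)<\infty$, the sum $\sum_jN_j^*$ is positive almost everywhere. Therefore $\mathbf w^*=\mathcal W(\mathbf e^*)$. ∎

### A.5 Proof of Proposition 4.2

First we show that $\gamma_m(\mu)=0$ implies

$$L_{m-1}^*(\mu)\le J(\mathbf w')\quad\text{for every }\mathbf w'\text{ with any finite number of components.}\tag{13}$$

This is the gradient argument of Lindsay (1983). Let $q=\sum_jN_j$ come from a solution with $m-1$ components, and let $q'=\sum_lN_l'$ come from $\mathcal M(\mathbf w')$. Give one normalized component of $\mathcal M(\mathbf w')$ a small proportion in that solution. Since $\gamma_m(\mu)=0$, this cannot lower $L$. Differentiation at proportion zero, justified by (2), gives $\int N_l'/q\,d\mu\le\lambda_l'$. Hence $\int\log(q'/q)\,d\mu\le0$, and (13) follows from Lemma 3.1.

Let $\tau(\mu)\in[0,\infty]$ be the divergence of $\mu$ from the product of its marginals. We claim that $L_{m-1}^*(\mu)\ge c_0$ for some $c_0>-\tau(\mu)$ that does not depend on $h$.

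If $\tau(\mu)=\infty$, (4) allows $c_0=-r\log m$. Otherwise, take $\mathbf w$ with $m-1$ components, and let $\mu^j$ be the law of $\mathbf X$ given $Z=j$. Data processing and the chain rule give

$$J(\mathbf w)+\tau(\mu)\ge I(\mathbf X;Z)-\sum_kI(X_k;Z)+\tau(\mu)=\sum_j\lambda_j\tau(\mu^j).$$

By convexity, the right side is at least the divergence of $\mu$ from some mixture of $m-1$ product measures on $\Omega$. These mixtures form a weakly compact set that does not contain $\mu$. Lower semicontinuity of divergence therefore gives a positive lower bound, which proves the claim.

Now let $Z_k'$ be the cell containing $X_k$ in a dyadic partition of $[a,b]$. Let $\mathbf w'$ be the weight function of the label $Z'=(Z_1',\dots,Z_r')$. With $H$ denoting entropy, $\sum_kH(Z_k')-H(Z')$ increases to $\tau(\mu)$ as the partition is refined. Fix a partition with $H(Z')-\sum_kH(Z_k')<c_0$.

As $h\to0$, the pair $(U_k,Z')$ converges in law to $(X_k,Z')$. Hence $\liminf I(U_k;Z')\ge I(X_k;Z')\ge H(Z_k')$. By (4), $J(\mathbf w')<c_0$ for all small $h$. For these $h$, (13) fails, and so $\gamma_m(\mu)>0$. ∎

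### A.6 Proof of Lemma 4.4

At a fixed point with positive proportions, (2) shows that $\rho_j=w_j/\lambda_j$ satisfies $|\log\rho_j|\le2r\kappa$. Thus (7) applies, and $w_j=\pi_j^\alpha$ holds $\mu$-almost everywhere.

(a) Put $v=\alpha'-\alpha$. Then

$$|\log(w_j'/w_j)|=\Big|v_j-\log\sum_l\pi_l^\alpha e^{v_l}\Big|\le[v]\quad\mu\text{-a.e.}$$

Integration and $T_k$ preserve order, so $|\log(\lambda_j'/\lambda_j)|$ and $|\log(T_kw_j'/T_kw_j)|$ are also at most $[v]$. By (7), $v_j\in\mathcal E_{2r[v]}$.

(b) By (2), transferring the proportion $\lambda_j$ to another nonzero component changes $L$ by at most $\lambda_je^{2r\kappa}$. The result has at most $m-1$ components. Hence $\lambda_j\ge\gamma e^{-2r\kappa}$, and so $w_j\ge\gamma e^{-4r\kappa}$. Since $\alpha_j=\log\lambda_j+\sum_kT_k^*\log T_k\rho_j$, we may take $M=|\log\gamma|+2r\kappa+2r^2\kappa$.

Let $\omega=\operatorname{osc}_\Omega(\alpha_j-\alpha_l)$. The function $\log(\rho_j/\rho_l)$ differs from $\alpha_j-\alpha_l$ by a constant, and both $\rho_j$ and $\rho_l$ integrate to one. Hence $|\log(\rho_j/\rho_l)|\le\omega$. Replacing each $f_{j,k}$ by $f_{l,k}$ then changes $L$ by at most $r\omega$ and leaves at most $m-1$ distinct components. Thus $\omega\ge\delta:=\gamma/r$. ∎

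### A.7 Proof of Lemma 4.5

First note that, for $\alpha\in\mathcal A_{M,\delta}$ and $v\in\mathcal E^m$,

$$\nabla\sum_j\pi_j^\alpha v_j=0\text{ on }S\quad\Longrightarrow\quad[v]=0.\tag{14}$$

Indeed, a real-analytic function that vanishes on a set of positive measure vanishes identically. So $\sum_j\pi_j^\alpha v_j$ is a constant $c$, which means that $\sum_j(v_j-c)e^{\alpha_j}=0$. Lemma 4.3 gives $v_j=c$ for all $j$.

(a) Suppose there are counterexamples $(Y^t,\alpha^t,v^t)$ with $\varepsilon_t\to0$, normalized so that $[v^t]=1$. Along a subsequence, $\alpha^t\to\alpha\in\mathcal A_{M,\delta}$ and $v^t\to v$ locally uniformly on $\mathbb C^r$, hence with all derivatives, and $[v]=1$. Every point of $S$ is a limit of points of the sets $Y^t$. So the hypothesis of (14) holds, which is a contradiction.

(b) Take counterexamples $(Y^t,\alpha^t,\alpha'^{\,t})$ with $\varepsilon_t\to0$, and pass to limits $\alpha,\alpha'\in\mathcal A_{M,\delta}$. Then $\nabla\psi^\alpha=\nabla\psi^{\alpha'}$ on $S$. By analyticity, $\sum_je^{\alpha_j'}=\sum_je^{\alpha_j+c}$ for a constant $c$.

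Group together the exponents that differ by constants. Each group contains at most one term from each side, and Lemma 4.3 forces each group to cancel. After one fixed relabeling, therefore, $\alpha_j'=\alpha_j+c$ for all $j$.

With this relabeling, $v^t=\alpha'^{\,t}-\alpha^t$ is a nonzero element of $\mathcal V$, and $[v^t]\to0$. The definition of $\mathcal V$ shows that $v^t\to0$ locally uniformly. Along a further subsequence, $v^t/[v^t]\to v$ with $[v]=1$. Hence, in $C^1(\Omega)$,

$$\frac{\psi^{\alpha'^{\,t}}-\psi^{\alpha^t}}{[v^t]}=\int_0^1\sum_j\pi_j^{\alpha^t+yv^t}\frac{v_j^t}{[v^t]}\,dy\ \longrightarrow\ \sum_j\pi_j^\alpha v_j .$$

The left side has zero gradient on $Y^t$, so the limit has zero gradient on $S$. This contradicts (14). ∎

### A.8 Proof of Theorem 4.6

Let $S$ be the support of $\mu$. Take $M$ and $\delta$ from Lemma 4.4(b), and $\varepsilon$ from Lemma 4.5. None of these depends on $n$ or on the sample.

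Call a sample $\underline{\mathbf x}=(\mathbf x_1,\dots,\mathbf x_n)\in\Omega^n$ *dense* if it comes within $\varepsilon$ of every point of $S$. Call a fixed point, and its weight matrix, *low* if $L\le L_{m-1}^*(\mu_n)-\gamma$. By Lemma 4.4, (5) and (6), the low weight matrices are exactly the interior critical points of $J$ with $J\le L_{m-1}^*(\mu_n)-\gamma$.

*Step 1: Two likely events.* Cover $S$ by finitely many open balls of radius $\varepsilon/2$ centered in $S$. Each has positive mass, so the sample is dense with probability at least $1-Ce^{-cn}$.

Let $\mathcal F_m$ consist of the functions $\log\sum_j\lambda_j\exp(\sum_kT_k^*\log f_{j,k})$ on $\Omega$, where every $f_{j,k}$ is a mixture of the densities $s_h(\cdot,y)$, $y\in[a,b]$. Solutions are fixed points, so every target $\mu'$ on $\Omega$ satisfies

$$L_m^*(\mu')=-\max_{F\in\mathcal F_m}\int F\,d\mu'+c(\mu'),\tag{15}$$

where $c(\mu')$ does not depend on $m$.

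On the support of the kernel, $|\log f_{j,k}(u)|\le C(1+u^2)$. Hence $\mathcal F_m$, which contains $\mathcal F_{m-1}$, is uniformly bounded and uniformly Lipschitz. Hoeffding's inequality, applied to a sufficiently fine finite net of $\mathcal F_m$, gives $\gamma_m(\mu_n)\ge\gamma$ with probability at least $1-Ce^{-cn}$. On this event every solution is low.

*Step 2: Derivatives in the data.* Regard $J$ as a function of an interior weight matrix $\mathbf w$ and of $\underline{\mathbf x}\in\mathbb R^{nr}$. It is smooth. Indeed, $T_kw_j\ge\min_iw_{ij}$, and locally uniformly the derivatives of the integrands are bounded by a polynomial in $u$ times a Gaussian.

Put $F_{j,k}=n^{-1}\sum_iw_{ij}s_h(\cdot,x_{ik})$. The data enter $J$ through $-\sum_{j,k}\int F_{j,k}\log(F_{j,k}/\bar f_k)\,du$. Since $\sum_jF_{j,k}=\bar f_k$, the terms from differentiating the logarithms cancel. This leaves

$$\nabla_{\mathbf x_i}J=-\frac1n\sum_jw_{ij}\,(\nabla\alpha_j[\mathbf w])(\mathbf x_i).\tag{16}$$

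At a critical point we have $w_{ij}=\pi_j^\alpha(\mathbf x_i)$, and so

$$\nabla_{\mathbf x_i}J=-n^{-1}\nabla\psi^\alpha(\mathbf x_i).\tag{17}$$

*Step 3: Transversality.* Let $\nabla_{\mathbf w}J$ denote the gradient along the product of simplices. We claim that the map $(\mathbf w,\underline{\mathbf x})\mapsto\nabla_{\mathbf w}J$ has surjective derivative whenever the sample is dense and $\mathbf w$ is low.

Let $\dot{\mathbf w}$, with $\sum_j\dot w_{ij}=0$, be orthogonal to the range of this derivative. By symmetry of second derivatives, both $\nabla_{\mathbf w}J$ and every $\nabla_{\mathbf x_i}J$ have zero derivative in the direction $\dot{\mathbf w}$. The derivative of $\alpha_j[\mathbf w]$ in this direction is

$$v_j=(1-r)\frac{\dot\lambda_j}{\lambda_j}+\sum_kT_k^*\frac{T_k\dot w_j}{T_kw_j}.\tag{18}$$

By (6), the first condition says that $\dot w_{ij}/w_{ij}-v_j(\mathbf x_i)$ does not depend on $j$. With $\bar v=\sum_l\pi_l^\alpha v_l$, this gives

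$$\dot w_{ij}=w_{ij}\,(v_j-\bar v)(\mathbf x_i).\tag{19}$$

Thus $|\dot w_{ij}|\le[v]\,w_{ij}$, and (18) shows that $v\in\mathcal V$. By (16) and (19), the second condition says that, for every $i$,

$$0=\sum_j\pi_j^\alpha\big[(v_j-\bar v)\nabla\alpha_j+\nabla v_j\big](\mathbf x_i)=\nabla\bar v(\mathbf x_i).$$

Lemma 4.5(a) gives $v=0$, and then (19) gives $\dot{\mathbf w}=0$. This proves the claim.

*Step 4: Nondegeneracy.* The zeros of $\nabla_{\mathbf w}J$ at which its full derivative is surjective form a smooth manifold of dimension $nr$. The projection of this manifold onto $\underline{\mathbf x}$ is singular exactly where the Hessian in $\mathbf w$ is singular. By Sard's theorem, for almost every dense sample all low critical points are nondegenerate, and hence isolated. By Lemma 4.4(b) they form a compact subset of the interior, so they are finite in number.

*Step 5: Absence of ties.* By the implicit function theorem and second countability, the nondegenerate critical pairs $(\mathbf w,\underline{\mathbf x})$ are covered by countably many smooth graphs $\mathbf w^t(\underline{\mathbf x})$ over open sets. On the common domain of two graphs, put

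$$d(\underline{\mathbf x})=J(\mathbf w^t(\underline{\mathbf x}),\underline{\mathbf x})-J(\mathbf w^{t'}(\underline{\mathbf x}),\underline{\mathbf x}).$$

The set $\{d=0,\ \nabla d\ne0\}$ is a hypersurface and has Lebesgue measure zero. Discard these countably many sets and the null set of Step 4. Their union has probability zero because $\mu$ has a density.

For any remaining dense sample, two low fixed points with equal objective values must have $\nabla d=0$. Since both are critical in $\mathbf w$, (17) gives $\nabla\psi^\alpha(\mathbf x_i)=\nabla\psi^{\alpha'}(\mathbf x_i)$ for all $i$. Relabelings of fixed points are fixed points, so Lemma 4.4(a) verifies the other hypothesis of Lemma 4.5(b). Hence $\alpha'$ is a relabeling of $\alpha$, and the same holds for the weights and the parameters. Together with Step 1 and Theorem 4.1, this proves (a) and (b).

*Step 6: Geometric convergence.* By Theorem 3.3, a sequence as in (c) converges to a fixed point, with weights $\mathbf w^*$. Continuity of $J$ shows that $\mathbf w^*$ is low, so it is interior and nondegenerate.

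By (6), $\nabla_{\mathbf w}J(\mathbf w^{(p-1)})$ is the tangential projection of the matrix $n^{-1}\log(w_{ij}^{(p-1)}/w_{ij}^{(p)})$. Hence, for large $p$,

$$\Delta_{p-1}\le C|\mathbf w^{(p-1)}-\mathbf w^*|^2\le C|\nabla_{\mathbf w}J(\mathbf w^{(p-1)})|^2\le CD_p\le C(\Delta_{p-1}-\Delta_p),$$

with constants that depend on the sample. Thus $\Delta_p$ decreases geometrically. By Appendix A.4 the $p$th step has length at most $\sqrt{2\Delta_{p-1}}$, which proves (c). ∎

### A.9 Proof of Proposition 4.8

The functional $V(g)=\sup_{F\in\mathcal F_m}\int Fg\,d\mathbf x$ is convex, continuous and positively homogeneous on $C(\Omega)$. Mazur's theorem states that a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set (Phelps 1993, Theorem 1.20). Here that set is invariant under positive scaling, so it meets the positive densities in a dense $G_\delta$ subset.

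At such a density, every maximizing $F$ is a subgradient of $V$, so the maximizer is unique. By (15), any two solutions then have the same function $\sum_jN_j$ on $\Omega$.

Delete the zero components of each solution. If $\alpha_j-\alpha_l$ is constant within a solution, then $w_j$ and $w_l$ are proportional, and so are $e_j$ and $e_l$. Merge all such components. As in Appendix A.7(b), Lemma 4.3 now matches the remaining functions $N_j$ of the two solutions one to one. Their weight functions agree after relabeling, and hence so do the parameters. ∎
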